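# Insulated Covariance Estimation: The Cost of Shielding Well-Observed Variables from High Missing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Lasso methods for incomplete data need a positive semidefinite (PSD) covariance estimate. Repairing the pairwise covariance lets rarely observed variables disturb the entries of well-observed ones, and HMLasso weights the repair to reduce this effect. We ask whether the effect can be removed. Call a PSD estimator *insulated* if its well-observed block is computed from the well-observed variables alone. We prove that insulation slows the minimax entrywise rate from $O(\sqrt{\log p/n})$ to between $\log^{-4}n$ and $\log^{-2}n$. This holds even if only one percent of the protected values are missing and $p$ is quasi-polynomial in $n$. We also solve the underlying matrix problem up to constants. If a block of a correlation matrix is fixed with entrywise error $\epsilon$, its best PSD extension has worst-case error of order $1/\log^2(1/\epsilon)$, uniformly in the dimension.

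## 1 Introduction

The Lasso depends on the data only through covariances, so it can be run on incomplete data once these are estimated. In applications, missing rates are often very uneven. Some variables are recorded almost always, and others only occasionally.

Pairwise covariances are unbiased, but the resulting matrix can be indefinite. Loh and Wainwright [1] accept the nonconvex problem that follows. CoCoLasso [2] instead moves to the nearest PSD matrix in the max norm. Takada, Fujisawa and Nishikawa [3] pointed out that this step spreads the noise of rarely observed variables into reliable entries. Their HMLasso gives reliable entries larger weights. In their three-variable example, the favored solution leaves those entries essentially unchanged.

In this paper, we ask whether that ideal can be reached in high dimensions. **Can a PSD estimator be accurate if the rarely observed variables have no influence on the well-observed block?** The answer is that it can be consistent, but only at a logarithmic rate. Our contributions are the following.

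- We determine how well an approximately known block of a correlation matrix can be extended. The optimal dimension-free error is of order $1/\log^2(1/\epsilon)$ (Theorem 2).
- We give an insulated estimator with error $O(\log^{-2}n)$ plus the usual sampling error (Theorem 3). Every insulated estimator has worst-case error $\Omega(\log^{-4}n)$, whatever its running time (Theorem 4). For very large $p$, the two bounds agree up to a factor $(\log\log n)^2$.
- We quantify the unavoidable influence. Any PSD estimator with a polynomial rate must let the other variables move the well-observed entries by order $n^{-1/2}$, which is the order of their standard error (Theorem 4).

Section 2 sets up the problem and gives the estimator and an example. Section 3 states the results. The Appendix contains the complete proofs.

### Notations

We write $\|M\|$, $\|M\|_{\rm F}$ and $\|M\|_{\max}$ for the operator, Frobenius and max norms, and $\langle M,N\rangle=\operatorname{tr}M^\top N$. A contraction is a matrix with $\|M\|\le1$. The matrix $|M|$ has entries $|M_{jk}|$. The symbols $\odot$ and $\oslash$ denote entrywise product and division, and $\oplus$ denotes the block-diagonal sum. The letters $c$ and $C$ denote positive universal constants.

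## 2 Methods

### 2.1 Problem Formulation

Let $\mathcal C_\gamma$ be the set of $p\times p$ correlation matrices with smallest eigenvalue at least $\gamma$. The rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\in\mathcal C_0$. The indicators $M_{ij}\sim{\rm Bernoulli}(\mu_j)$ are independent of each other and of $X$, and the rates $\mu_j>0$ are known. We observe $M$ and $Z=M\odot X$.

The variables form two groups. The first has $p_1\ge2$ variables with a common rate $\mu$, which one may think of as $0.99$. The second has $p_2=p-p_1$ variables with arbitrary rates. Block subscripts refer to this partition.

**Definition 1.** A PSD estimator $\tilde\Sigma$ is *insulated* if $\tilde\Sigma_{11}$ is a possibly randomized function of the first-group data $(Z_1,M_1)$.

Let $\Pi=(\pi_{jk})$, where $\pi_{jj}=\mu_j$ and $\pi_{jk}=\mu_j\mu_k$ for $j\ne k$. Let $\pi_{\min}$ be its smallest entry, and put
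$$S^{\rm imp}=\frac1nZ^\top Z,\qquad \hat\Sigma=S^{\rm imp}\oslash\Pi,\qquad \varepsilon_n=\sqrt{\frac{\log p}{n\pi_{\min}}}.$$

### 2.2 Review of Existing Methods

Any two of accuracy, positive semidefiniteness and freedom from influence are easy to obtain. The pairwise estimate $\hat\Sigma$ has max-norm error $O(\varepsilon_n)$ and its first block ignores the second group, but it can be indefinite. The mean imputed matrix $S^{\rm imp}$ is insulated but biased. The max-norm projection of $\hat\Sigma$ is PSD and at most doubles the error [2], but it mixes the groups.

HMLasso, in the form analyzed in [3], minimizes $\|W\odot(\Gamma-\hat\Sigma)\|_{\rm F}$ over $\Gamma\succeq0$, where $W_{jk}=\pi_{jk}^\alpha$. Insulation is its limit under strong weighting. To see this, suppose that all second-group rates are at most $\nu<\mu^2$. Let $\tilde\Sigma$ be the solution, and let $A$ be the solution for the first group alone. Comparing $\tilde\Sigma$ with $A\oplus0$ and using the projection inequality for $A$ gives
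$$\|\tilde\Sigma_{11}-A\|_{\rm F}\le(\nu/\mu^2)^\alpha\|\hat\Sigma\|_{\rm F}.$$

Protecting a trusted block is also common elsewhere. The Gaussian maximum likelihood estimator for monotone missing patterns does so [4]. The block version of CoCoLasso exempts uncorrupted features from the repair [5]. Correlation matrices with a fixed block are computed in [6, 7], and Hansen [8] studies the size of the unconstrained Frobenius repair in high dimensions. We know of no earlier dimension-free bound, or minimax bound, on the cost of fixing an estimated block.

Our lower bounds draw on two other subjects. The logarithmic accumulation of error along dyadic sums is classical in the theory of twisted Hilbert spaces [9, 10]. Our main geometric tool adapts OpenAI's recent solution of the unitary synthesis problem in quantum computing [11]; see also [12, 13]. Section 3.1 says which parts are borrowed.

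### 2.3 Proposed Method: Two-Step Repair

We repair the first block on its own and then extend it:
$$A\in\arg\min_{B\succeq0}\|B-\hat\Sigma_{11}\|_{\max},\tag{1}$$
$$\tilde\Sigma\in\arg\min_{\Gamma\succeq0,\ \Gamma_{11}=A}\|\Gamma-\hat\Sigma\|_{\max}.\tag{2}$$
Both steps are semidefinite programs, and ties are broken by least Frobenius norm. When $\mu$ is extremely close to one, we replace (1) by $A=S^{\rm imp}_{11}$.

The method is governed by the *extension error*
$$\operatorname{ext}(\Sigma,A)=\min\{\|\Gamma-\Sigma\|_{\max}:\ \Gamma\succeq0,\ \Gamma_{11}=A\}.$$
Indeed, the triangle inequality gives
$$\|\tilde\Sigma-\Sigma\|_{\max}\le2\|\hat\Sigma-\Sigma\|_{\max}+\operatorname{ext}(\Sigma,A).\tag{3}$$

### 2.4 Comparison Using a Simple Example

Let $d=2^q$, and let $T$ be the orthogonal Walsh–Hadamard matrix of order $d$, whose entries are $\pm d^{-1/2}$. The fast transform writes $T=T_q\cdots T_1$. Each $T_s$ is orthogonal and has two nonzero entries $\pm1/\sqrt2$ in each row.

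Let $\Sigma$ be the Gram matrix of the rows of
$$I,\quad T_1,\quad T_2T_1,\quad\dots,\quad T.$$
The first group consists of the rows of $I$ and $T$. Then $A=I_{2d}$ is an excellent estimate of $\Sigma_{11}$, with max-norm error $d^{-1/2}$.

Suppose that $\Gamma\succeq0$ and $\|\Gamma-\Sigma\|_{\max}\le\delta$. Write $\Gamma$ as the Gram matrix of the rows of $V_0,\dots,V_q$. Each row of $V_s-T_sV_{s-1}$ is a three-term combination whose variance under $\Sigma$ is zero. Its squared norm is therefore at most $(1+\sqrt2)^2\delta\le6\delta$. The $T_s$ are orthogonal, so telescoping gives
$$\|V_q-TV_0\|_{\rm F}^2\le6q^2\delta d.\tag{4}$$
If $\Gamma_{11}=I$, the left side equals $2d$. Hence
$$\operatorname{ext}(\Sigma,I)\ge\frac1{3q^2},\qquad\text{although}\qquad\|I-\Sigma_{11}\|_{\max}=2^{-q/2}.\tag{5}$$

No other choice of $A$ helps a repair rule that is told only that $\Sigma_{11}$ is within $2^{-q/2}$ of $I$. Negating the last layer gives a second correlation matrix with the same property. If $A$ extends to both with error $\delta$, then (4) holds with both $T$ and $-T$. The two left sides are determined by $A$ and average to $\operatorname{tr}A\ge2d(1-\delta)$. Thus $\delta\ge1/(3q^2+1)$.

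## 3 Theoretical Properties

The example is not yet a statistical lower bound, because an estimator with access to the data could test for the Hadamard pattern. We need the same rigidity for a family of matrices $T$ that is too large to learn from $n$ samples. We state this tool first and then give the main results.

### 3.1 Preliminaries

**Definition 2.** A *$\delta$-embedding* of a finite set of lines through the origin is a map $\phi$ from their union to a Euclidean space such that $\phi(au)=a\phi(u)$ for $a\in\mathbb R$ and
$$|\langle\phi(u),\phi(v)\rangle-\langle u,v\rangle|\le\delta\|u\|\|v\|.$$
We apply $\phi$ to a matrix row by row.

Choose one unit vector on each line. A $\delta$-embedding then amounts to a PSD matrix within $\delta$ of their Gram matrix in the max norm.

**Proposition 1.** *Let $32\le b\le d$ be integers and let $T\in\mathbb R^{d\times d}$. There is a set of at most $\exp\{Cb+C(\log d\,\log\log d)^2\}$ lines in $\mathbb R^d$, containing the rows of $I$ and $T$, on which every $\delta$-embedding satisfies*
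$$\|\phi(T)-T\phi(I)\|_{\rm F}\le C\|T\|\sqrt{\delta d}\,\log d\,\log(2d/b).$$

*Sketch of proof.* We build $T$ from sparse matrices and track the error as in (4). A unitary matrix can be reduced to a direct sum of unitaries that are smaller by a constant factor, at a cost of $O(\log d)$ sparse layers. We repeat this until the order is at most $b$, and finish by Gaussian averaging. ∎

The reduction is that of [11], including its feedback identity, truncated series and power-sum phases. We reprove it because we need to control embedding error rather than circuit size. To obtain the stated exponent, we remove a constant fraction of the coordinates in each round, using the barrier method of [14], and we treat each term of the series separately. In the quantum setting, a query count linear in the number of qubits is obtained in [12].

The statistical lower bound uses the following condition, in which $n_0$ is a universal constant.

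**Assumption 1.** $n\ge n_0$, $\ p_1\ge32n$, $\ \log p_2\ge\log^3n$, and $1-\mu\ge(\log n)/n$.

### 3.2 Statistical Properties

We first show that the example of Section 2.4 is the worst possible, up to a constant.

**Theorem 2.** *For every correlation matrix $\Sigma$, every $A\succeq0$ and every integer $L\ge2$,*
$$\operatorname{ext}(\Sigma,A)\le\frac{16}{L^2}+6^L\|A-\Sigma_{11}\|_{\max}.\tag{6}$$
*Consequently, for $0<\epsilon\le1/2$,*
$$\frac c{\log^2(1/\epsilon)}\le\sup\operatorname{ext}(\Sigma,A)\le\frac C{\log^2(1/\epsilon)},$$
*where the supremum is over all dimensions and all such pairs with $\|A-\Sigma_{11}\|_{\max}\le\epsilon$.*

*Sketch of proof.* By duality, an obstruction to extending $A$ is expressed by a Schur complement. We replace the matrix inverse in it by a polynomial of degree less than $L$. This costs $O(L^{-2})$, and it bounds the sensitivity to entrywise errors by $6^L$. ∎

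The bound does not involve the dimension, so insulated estimators can be consistent when $p\gg n$.

**Theorem 3.** *Suppose that $\varepsilon_n\le1$. For every $\Sigma\in\mathcal C_0$, the estimator (1)–(2) satisfies*
$$\mathrm E\|\tilde\Sigma-\Sigma\|_{\max}\le C\varepsilon_n+\frac C{\log^2(2n\mu^2/\log p_1)}.$$
*With $A=S_{11}^{\rm imp}$ in place of (1), the risk is at most $C\varepsilon_n+2(1-\mu)$.*

*Sketch of proof.* Combine (3), Theorem 2 and Bernstein's inequality. For the second claim, extend $S^{\rm imp}_{11}$ using the complete columns of the second group. ∎

Our main result shows that the logarithmic rate is unavoidable. It also covers estimators that are only approximately insulated. Put
$$\ell=\log n\cdot\log\Big(2+\frac n{\log p_2}\Big).$$
Under Assumption 1, $\ell\le\log^2n$.

**Theorem 4.** *There is a universal $c_0>0$ such that the following holds under Assumption 1, with $\gamma=c_0(1-\mu)$. Let $\tilde\Sigma$ be any PSD estimator. Let $A$ be any symmetric $p_1\times p_1$ statistic of the first-group data, possibly randomized. Define*
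$$\delta=\sup_{\Sigma\in\mathcal C_\gamma}\max_{j,k}\mathrm E|\tilde\Sigma_{jk}-\Sigma_{jk}|,\qquad\eta=\sup_{\Sigma\in\mathcal C_\gamma}\mathrm E\|\tilde\Sigma_{11}-A\|_{\max}.$$
*Then*
$$\ell^2\delta+\sqrt n\,\eta\ge c_0(1-\mu).$$
*In particular, every insulated estimator has $\delta\ge c_0(1-\mu)/\log^4n$.*

*Sketch of proof.* The first group consists of noisy versions of a Gaussian vector $g$ and of $Tg$, where $T$ is random. The second group realizes the lines of Proposition 1. Entrywise accuracy then forces the estimated first block to respect the linear relation given by $T$. The first-group data reveal too little about $T$ for this to be possible. ∎

To compare the bounds, suppose that $\mu$ is fixed, all rates are bounded away from zero, $p_1\ge32n$, and $\log^3n\le\log p_2\le\log p\le\sqrt n$. The minimax max-norm risks over $\mathcal C_0$ are then as follows.

| Class of estimators | Minimax risk |
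|---|---|
| All PSD estimators | $O(\sqrt{\log p/n})$ |
| Insulated, $\mu=1$ | $O(\sqrt{\log p/n})$ |
| Insulated, $\mu<1$ | $\Omega(\log^{-4}n)$ and $O(\log^{-2}n)$ |

Thus protecting complete variables is free, while protecting nearly complete variables is very costly. For rates bounded away from zero, the bounds are nearly sharp in three respects.

1. **The exponent in Theorem 3.** Take fixed $\mu<1$, $p_1=32n$ and $\log p_2\asymp n/\log^6n$. Then $\varepsilon_n\asymp\log^{-3}n$, while the insulated risk lies between constant multiples of $(\log n\,\log\log n)^{-2}$ and $\log^{-2}n$. So the exponent 2 cannot be improved uniformly in $p$.
2. **The missing rate.** If Assumption 1 holds and $1-\mu\ge\varepsilon_n$, the insulated risk is $1-\mu$ up to a factor $O(\log^4n)$. No insulated estimator gains more than this factor over mean imputation of the first group followed by (2).
3. **The influence.** For fixed $\mu<1$, any PSD estimator with $\delta=o(\log^{-4}n)$ has $\eta=\Omega(n^{-1/2})$ for every choice of $A$. The max-norm projection has $\eta=O(\sqrt{\log p/n})$ with $A=\hat\Sigma_{11}$.

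The loss carries over to regression, even with one active variable. Let $y=X\beta+\xi$ with independent standard Gaussian noise. Put $\hat\rho_j=(Z^\top y)_j/(n\mu_j)$ and
$$\hat\beta\in\arg\min_v\ \tfrac12v^\top\tilde\Sigma v-\hat\rho^\top v+\lambda\|v\|_1.$$
We count the error as infinite if no minimizer exists.

**Corollary 5.** *Under Assumption 1, let $\tilde\Sigma$ be an insulated estimator computed from $(Z,M)$, with diagonal entries at most 2. There are $\Sigma\in\mathcal C_\gamma$ and a standard basis vector $\beta$ such that, for every $\lambda\ge0$,*
$$2\,\mathrm E\|\hat\beta-\beta\|_1\ge\frac{c_0(1-\mu)}{2\ell^2}-\lambda-\frac2{\sqrt{n\pi_{\min}}}.$$

In the last row of the table, the usual choice $\lambda\asymp\varepsilon_n$ therefore gives at best a logarithmic rate.

## 4 Conclusion

Weighting can reduce the influence of rarely observed variables on reliable covariances, but a PSD estimator cannot remove that influence and keep a polynomial rate. We found the exact order of the loss for the matrix extension problem, and the statistical rate up to the power of the logarithm.

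Two questions remain open. For quasi-polynomial $p$, we do not know where the exponent lies between 2 and 4. For polynomial $p$, we have only the deterministic lower bound (5). All results are worst-case and asymptotic, and they do not measure the loss on typical data.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Say that a real matrix $T$ has a *certificate of cost $\kappa$ and size $N$* if the following holds. For every real matrix $V$ for which $TV$ is defined, there is a set of at most $N$ lines, containing the rows of $V$ and $TV$, such that
$$\|\phi(TV)-T\phi(V)\|_{\rm F}\le\kappa\sqrt\delta\,\|V\|_{\rm F}$$
for every $\delta\ge0$ and every $\delta$-embedding $\phi$ of these lines. Multiplying $T$ by a real scalar $a$ multiplies the cost by $|a|$.

**Lemma 6.** *Suppose that each $T_i$ has a certificate of cost $\kappa_i$ and size $N_i$.*

*(a) A matrix $T$ with at most $k$ nonzero entries in every row, or in every column, has a certificate of cost $2\sqrt k\|T\|$. Its size is the number of rows plus the number of columns.*

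*(b) $T_1T_2$ has a certificate of cost $\kappa_1\|T_2\|+\|T_1\|\kappa_2$ and size $N_1+N_2$.*

*(c) $\bigoplus_iT_i$ has a certificate of cost $\max_i\kappa_i$ and size $\sum_iN_i$.*

*(d) $\sum_iT_i$ has a certificate of cost $\sum_i(\kappa_i+2\|T_i\|)$. Its size is $\sum_iN_i$ plus the number of rows.*

*Proof.* Expanding the squared norm shows that
$$\sum_ia_iu_i=0\quad\Longrightarrow\quad\Big\|\sum_ia_i\phi(u_i)\Big\|\le\sqrt\delta\sum_i|a_i|\|u_i\|.\tag{7}$$

For (a), take the lines through the rows of $V$ and $TV$, and let $x$ be the vector of row norms of $V$. By (7), row $i$ of $\phi(TV)-T\phi(V)$ has norm at most $2\sqrt\delta(|T|x)_i$. It remains to bound $\||T|\|$. If the rows are sparse, Cauchy–Schwarz gives
$$\||T|x\|^2\le k\sum_{i,j}T_{ij}^2x_j^2\le k\|T\|^2\|x\|^2$$
for all $x$. If the columns are sparse, apply this to $T^\top$.

For the other parts, take the union of the sets of lines. Part (b) follows from
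$$\phi(T_1T_2V)-T_1T_2\phi(V)=[\phi(T_1T_2V)-T_1\phi(T_2V)]+T_1[\phi(T_2V)-T_2\phi(V)].$$
Part (c) follows by adding squared errors. For (d), also include the rows of $\sum_iT_iV$. Then (7) and Minkowski's inequality give
$$\Big\|\phi\Big(\sum_iT_iV\Big)-\sum_i\phi(T_iV)\Big\|_{\rm F}\le2\sqrt\delta\sum_i\|T_iV\|_{\rm F},$$
and we add the errors of the individual $T_i$. ∎

A certificate for a complex matrix $T$ means one for its real form
$$\begin{pmatrix}\operatorname{Re}T&-\operatorname{Im}T\\ \operatorname{Im}T&\operatorname{Re}T\end{pmatrix}.$$
Passing to the real form preserves operator norms, sums, products and adjoints. So Lemma 6 remains valid with $k$ and the dimensions doubled.

**Lemma 7.** *Every unitary matrix of order at most $b$, where $b\ge2$, is within $0.73$ in operator norm of a contraction that has a certificate of cost $C\log b$ and size $e^{Cb}$.*

*Proof.* Let $O$ be the real form, an orthogonal matrix of order $r\le2b$. For $g\sim\mathcal N(0,I_r)$, put $\sigma=\operatorname{sgn}g$ and $\sigma'=\operatorname{sgn}Og$. Both are uniform on $\{\pm1\}^r$. The Gaussian sign identity gives
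$$O':=\mathrm E\,\sigma'\sigma^\top=\tfrac2\pi\arcsin O\quad\text{(entrywise)}.$$
Since arcsin is odd, $O'$ is again the real form of a complex matrix. The Taylor coefficients of $\frac2\pi\arcsin$ are nonnegative and sum to one, and the linear coefficient is $2/\pi$. Entrywise powers of $O$ are submatrices of Kronecker powers, so they are contractions. Hence $\|O'\|\le1$ and $\|O-O'\|\le2(1-2/\pi)<0.73$.

Let $R_r$ be the isometry $x\mapsto\langle x,\cdot\rangle$ from $\mathbb R^r$ to $L^2(\{\pm1\}^r)$. Let $J$ and $J'$ send a function $f$ to $f(\sigma)$ and $f(\sigma')$, respectively, in the $L^2$ space of the joint law of $(\sigma,\sigma')$. In the orthonormal bases of normalized point indicators, $J$ and $J'$ are isometries with one nonzero entry per row and at most $4^r$ rows. Moreover,
$$O'=R_r^\top J'^\top JR_r.$$

Split $r=r_1+r_2$ as evenly as possible. Then $R_r=S(R_{r_1}\oplus R_{r_2})$, where
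$$S(f_1,f_2)(s_1,s_2)=\frac{f_1(s_1)-f_1(-s_1)}2+\frac{f_2(s_2)-f_2(-s_2)}2.$$
The two summands are orthogonal, so $S$ is a contraction. It has at most four nonzero entries per row. By Lemma 6 and induction, $R_r$ and $R_r^\top$ have certificates of cost $2+4\lceil\log_2r\rceil$ and size $e^{Cr}$. Lemma 6(a,b) completes the proof. ∎

**Lemma 8.** *A unitary matrix of order $r\ge32$ has a square submatrix $D$ of order $m=\lfloor r/32\rfloor$ with $\|D\|\le1/2$.*

*Proof.* We use the upper barrier of [14]. Fix $m$ rows. The resulting columns $v_1,\dots,v_r\in\mathbb C^m$ satisfy $\sum_iv_iv_i^*=I$. We choose columns one at a time, and let $S$ be the sum of $vv^*$ over those chosen. We maintain
$$S\prec uI,\qquad\Phi_u(S):=\operatorname{tr}(uI-S)^{-1}\le r/4,$$
starting from $S=0$ and $u=4m/r$.

Put $u'=u+4/r$, $N=u'I-S$ and $\Delta=\Phi_u(S)-\Phi_{u'}(S)$. Then $\Delta\ge(4/r)\operatorname{tr}N^{-2}$. The nonnegative scores
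$$v_i^*N^{-2}v_i/\Delta+v_i^*N^{-1}v_i$$
therefore sum to at most $r/2$. At least $r/2$ columns are unused, so some unused column $v$ has score at most one. For this column $v^*N^{-1}v<1$, so $S+vv^*\prec u'I$. The Sherman–Morrison formula gives
$$\Phi_{u'}(S+vv^*)=\Phi_{u'}(S)+\frac{v^*N^{-2}v}{1-v^*N^{-1}v}\le\Phi_u(S).$$
After $m$ steps, $DD^*=S\preceq(8m/r)I\preceq I/4$. ∎

The next lemma is our version of the reduction in [11].

**Lemma 9.** *Let $U$ be unitary of order $r$, where $32\le r\le d$, and let $1\le K\le d$ be an integer. There are unitaries $(U_t)_{t\in\mathcal G}$ of a common order at most $63r/64$, and contractions $\bar E,\bar F$, such that*
$$\Big\|U-\bar F\Big(\bigoplus_tU_t\Big)\bar E^*\Big\|\le5\cdot2^{-K}.$$
*The matrices $\bar F$ and $\bar E^*$ have certificates of cost $C\log d$. The sizes of these certificates, and $|\mathcal G|$, are at most $\exp(CK^2\log d)$.*

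*Proof.* Permutation matrices have certificates of constant cost. By Lemma 8, we may therefore assume that
$$U=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&D\end{pmatrix},\qquad\|D\|\le\tfrac12,$$
where $D$ has order $m\ge r/64$.

*The smaller unitaries.* Let $Q$ be the least power of two greater than $d$, and let $\mathcal G=\prod_{s=0}^K\mathbb Z/Q^{s+1}\mathbb Z$. For $t\in\mathcal G$, let $\Theta_t$ be the diagonal matrix with entries
$$z_j(t)=\exp\Big(2\pi\mathrm i\sum_{s=0}^Kt_sj^s/Q^{s+1}\Big),\qquad1\le j\le m.$$
Define
$$E_t=\begin{pmatrix}I\\(I-\Theta_tD)^{-1}\Theta_tU_{21}\end{pmatrix},\qquad F_t=\begin{pmatrix}I\\(I-\Theta_t^*D^*)^{-1}\Theta_t^*U_{12}^*\end{pmatrix}.$$

If $x=E_tx_1$ and $y=Ux$, then $x_2=\Theta_ty_2$. Hence $\|y_1\|=\|x_1\|$, and the map $U_t:x_1\mapsto y_1$ is unitary of order $r-m$. The equation $x=U^*y$ gives $y_2=\Theta_t^*(U_{12}^*y_1+D^*y_2)$, that is, $y=F_ty_1$. Thus $UE_t=F_tU_t$.

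Let $E$ and $F$ consist of the blocks $|\mathcal G|^{-1/2}E_t$ and $|\mathcal G|^{-1/2}F_t$ placed side by side. Then
$$UE=F\bigoplus_tU_t.\tag{8}$$

*Truncation.* The Neumann series gives $E=\sum_{k\ge0}E^{(k)}$. Here $E^{(0)}$ collects the upper identity blocks, and for $k\ge1$, $E^{(k)}$ collects the lower blocks $|\mathcal G|^{-1/2}(\Theta_tD)^{k-1}\Theta_tU_{21}$. We have $\|E^{(k)}\|\le2^{1-k}$. So $\bar E=\sum_{k\le K}E^{(k)}$ satisfies $\|E-\bar E\|\le2^{1-K}$.

Averaging over $t_0$ shows that $E^{(k)}E^{(l)*}=0$ for distinct $k,l\le K$. Since $U_{21}U_{21}^*=I-DD^*$, the remaining terms telescope:
$$\bar E\bar E^*=I-\Big(0\oplus\frac1{|\mathcal G|}\sum_t(\Theta_tD)^K\big((\Theta_tD)^K\big)^*\Big).$$
Thus $\bar E$ is a contraction and $\|I-\bar E\bar E^*\|\le4^{-K}$. The matrix $F$ is built from $(U^*,\Theta_t^*)$ exactly as $E$ is built from $(U,\Theta_t)$, so the same statements hold for its truncation $\bar F$. By (8),
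$$\Big\|U-\bar F\Big(\bigoplus_tU_t\Big)\bar E^*\Big\|\le\|I-\bar E\bar E^*\|+\Big\|U\bar E-\bar F\bigoplus_tU_t\Big\|\le4^{-K}+2^{2-K}.$$

*Certificates.* The matrix $E^{(0)}$ has one nonzero entry per column. Now fix $1\le k\le K$. As a function of $t$, each entry in lower row $j$ of $E^{(k)}$ is a linear combination of products $z_{j_1}\cdots z_{j_k}$ with $j_1=j$.

The frequency of such a product in the coordinate $t_s$ is the power sum $\sum_ij_i^s$, which is less than $Q^{s+1}$. By Newton's identities, the frequencies in $t_0,\dots,t_k$ determine the multiset $\{j_1,\dots,j_k\}$. Let $\Psi_k$ be the unitary Fourier transform in these $k+1$ coordinates, acting as the identity on all other indices. It follows that $E^{(k)}\Psi_k$ has at most $k$ nonzero entries per column.

The radix-two fast Fourier transform writes $\Psi_k$ as a product of $\sum_{s\le k}(s+1)\log_2Q\le Ck^2\log d$ unitaries, each with two nonzero entries per row and column. Apply Lemma 6(a,b) to $E^{(k)}=(E^{(k)}\Psi_k)\Psi_k^*$ and to its adjoint. Both have certificates of cost $C2^{-k}k^2\log d$.

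By Lemma 6(d), $\bar E^*$ has a certificate of cost $C\log d$, and so does $\bar F$. These certificates involve at most $CK^3\log d$ sparse matrices, each of dimensions at most $d|\mathcal G|$. Since $\log|\mathcal G|\le CK^2\log d$, the size bound follows. ∎

*Proof of Proposition 1.* Let $U$ be unitary of order $d$, and take $K=\lceil\log_2(16000\log d)\rceil$, which is at most $d$. Apply Lemma 9 recursively until the order is at most $b$, and then apply Lemma 7. The number of rounds is at most $64\log(2d/b)\le64\log d$.

All factors are contractions, so the errors add across rounds. We obtain a contraction whose distance from $U$ is at most
$$0.73+64\log d\cdot5\cdot2^{-K}\le3/4.$$
By Lemma 6(b,c), each round adds $C\log d$ to the cost and $CK^2\log d$ to the logarithm of the size. So the approximation has a certificate with
$$\kappa\le C\log d\,\log(2d/b),\qquad\log N\le Cb+C(\log d\,\log\log d)^2.$$

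By the singular value decomposition, any complex square matrix $T$ is $\|T\|$ times the average of two unitaries. Approximating both leaves a residual of norm at most $\frac34\|T\|$. Repeat this on the successive residuals, $\lceil4\log d\rceil$ times in all. The final residual has norm at most $\|T\|/d$, so Lemma 6(a) gives it a certificate of cost $C\|T\|$.

The bounds on the norms and costs of the other terms decay geometrically. By Lemma 6(d), $T$ itself has a certificate of cost $C\|T\|\log d\log(2d/b)$, with the same bound on $\log N$ up to a constant. For real $T$ the real form is $T\oplus T$. Taking $V=\binom I0$ proves the proposition. ∎

### A.2 Proof of Theorem 2

*Duality.* The set $\mathcal K=\{\Gamma\succeq0:\Gamma_{11}=A\}$ is nonempty, closed and convex. By separation, there is a symmetric $Y$ with $\sum_{j,k}|Y_{jk}|\le1$ such that
$$\operatorname{ext}(\Sigma,A)\le\langle Y,\Gamma-\Sigma\rangle\qquad\text{for all }\Gamma\in\mathcal K.\tag{9}$$
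We may add any PSD matrix to $\Gamma_{22}$, so $Y_{22}\succeq0$.

Let $D=D_1\oplus D_2$ be diagonal with $D_{jj}=1/p+\sum_k|Y_{jk}|$. Then $\operatorname{tr}D\le2$. Put $H=D^{-1/2}YD^{-1/2}$. For every $x$,
$$\big|x^\top|H|x\big|\le\frac12\sum_{j,k}|Y_{jk}|\Big(\frac{x_j^2}{D_{jj}}+\frac{x_k^2}{D_{kk}}\Big)\le\|x\|^2.$$
Hence $\|H\|\le\||H|\|\le1$, and $0\preceq H_{22}\preceq I$.

*A polynomial inverse.* Let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$, and let $\tau=4/L^2\le1$. Since $\mathsf T_L(1)=1$ and $\mathsf T_L'(1)=L^2$,
$$f(x)=\frac{\mathsf T_L(1-x)-1+L^2x}{L^2x^2}$$
is a polynomial. For $\tau\le x\le2$, the bound $|\mathsf T_L(1-x)|\le1$ gives
$$\frac1{x+\tau}\le\frac1x-\frac\tau{2x^2}\le f(x)\le\frac1x.$$
So $g(h)=f(h+\tau)=\sum_ig_ih^i$ satisfies
$$\frac1{h+2\tau}\le g(h)\le\frac1{h+\tau}\qquad(0\le h\le1).\tag{10}$$

All roots of $\mathsf T_L(1-x)=\sum_ia_ix^i$ are positive, so its coefficients alternate in sign. Therefore
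$$\sum_i|g_i|\le\frac1{L^2}\sum_{i\ge2}|a_i|2^{i-2}\le\frac{\mathsf T_L(3)}{4L^2}\le\frac{6^L}{16}.$$

Put $Q=D_2^{-1/2}g(H_{22})D_2^{-1/2}$ and
$$G=Y_{12}QY_{21}=\sum_ig_iD_1^{1/2}H_{12}H_{22}^iH_{21}D_1^{1/2}.$$
Every block of $|H|$ is a contraction. Hence
$$\sum_{j,k}|G_{jk}|\le\operatorname{tr}D_1\sum_i|g_i|\le6^L/8.\tag{11}$$

*Comparison.* By (10), $QY_{22}Q\preceq Q$. The matrix
$$\Gamma=\binom I{-QY_{21}}A\binom I{-QY_{21}}^{\!\top}$$
belongs to $\mathcal K$ and satisfies
$$\langle Y,\Gamma\rangle=\langle Y_{11}-2G+Y_{12}QY_{22}QY_{21},A\rangle\le\langle Y_{11}-G,A\rangle.$$

By (10) again, $Q\succeq(Y_{22}+2\tau D_2)^{-1}$. The Schur complement criterion gives
$$\begin{pmatrix}G&Y_{12}\\Y_{21}&Y_{22}+2\tau D_2\end{pmatrix}\succeq0.$$
Take the inner product with $\Sigma$, which is PSD with unit diagonal. This yields
$$\langle Y,\Sigma\rangle\ge\langle Y_{11}-G,\Sigma_{11}\rangle-4\tau.$$
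Together with (9) and (11), we obtain
$$\operatorname{ext}(\Sigma,A)\le\langle Y_{11}-G,A-\Sigma_{11}\rangle+4\tau\le(1+6^L/8)\|A-\Sigma_{11}\|_{\max}+16/L^2,$$
which implies (6).

For $\epsilon\le e^{-4}$, choose $L=\lfloor\frac12\log(1/\epsilon)\rfloor$, so that $6^L\epsilon\le\epsilon^{1/10}$. For larger $\epsilon$, choose $L=2$. This proves the upper bound on the supremum. The lower bound is (5) with $q=\lceil2\log_2(1/\epsilon)\rceil$. ∎

### A.3 Proof of Theorem 3

The entry $\hat\Sigma_{jk}$ is the average of $n$ independent copies of $\zeta=M_{1j}M_{1k}X_{1j}X_{1k}/\pi_{jk}$. This variable has mean $\Sigma_{jk}$, and $\mathrm E|\zeta|^r\le r!\,2^r\pi_{jk}^{1-r}$ for integers $r\ge2$. Bernstein's inequality and a union bound give
$$\mathrm E\|\hat\Sigma-\Sigma\|_{\max}\le C\varepsilon_n,\qquad\mathrm E\|\hat\Sigma_{11}-\Sigma_{11}\|_{\max}\le C\epsilon_1,$$
where $\epsilon_1=\sqrt{\log p_1/(n\mu^2)}\le\varepsilon_n\le1$.

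Since $\Sigma_{11}$ is feasible in (1), we have $\|A-\Sigma_{11}\|_{\max}\le2\|\hat\Sigma_{11}-\Sigma_{11}\|_{\max}$. By (3) and (6), the risk is at most
$$C\varepsilon_n+16/L^2+C6^L\epsilon_1.$$
Choosing $L$ as at the end of Section A.2, with $\epsilon=\epsilon_1$, proves the first claim.

For the second claim, let $X'=(Z_1,X_2)$ and $\Gamma=X'^\top X'/n$. This matrix is PSD and $\Gamma_{11}=S^{\rm imp}_{11}$. Each entry of $\mathrm E\Gamma$ equals the corresponding entry of $\Sigma$ multiplied by $1$, $\mu$ or $\mu^2$. Bernstein's inequality gives
$$\mathrm E\operatorname{ext}(\Sigma,S_{11}^{\rm imp})\le\mathrm E\|\Gamma-\Sigma\|_{\max}\le2(1-\mu)+C\varepsilon_n.$$
Now apply (3). ∎

### A.4 Proof of Theorem 4

Suppose for a contradiction that $\ell^2\delta+\sqrt n\,\eta<\gamma=c_0(1-\mu)$, where $c_0\le1/32$ will be chosen at the end. The constants below do not depend on $c_0$. We take $n_0$ large enough that $1\le\ell^2\le n$.

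*Step 1: the models.* Put $d=16n$. Let $T\in\mathbb R^{d\times d}$ have independent rows $t_1,\dots,t_d$, each uniform on the unit sphere. Then $\|T\|\ge1$.

We also have $\mathrm E\|T\|^2\le C$. To see this, obtain $T$ by normalizing the rows of a standard Gaussian matrix $G'$. Then $\mathrm E[G'\mid T]=aT$ with $a\ge c\sqrt d$, and Jensen's inequality gives $a^2\mathrm E\|T\|^2\le\mathrm E\|G'\|^2\le Cd$.

For each $T$, apply Proposition 1 with $b=\min\{d,\lfloor c_1\log p_2\rfloor\}$. Recall that $\log p_2\ge\log^3n$. If $c_1$ is a small universal constant and $n_0$ is large, then $b\ge32$ and the number of lines is at most $p_2/n$. Also $\log d\,\log(2d/b)\le C\ell$.

Choose a unit vector on each line, and call it a label. On the lines through $e_1,\dots,e_d,t_1,\dots,t_d$, which are almost surely distinct, choose these vectors themselves. Assign the labels to variables as follows.

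- In the first group, $2d$ *active* variables receive the labels $e_1,\dots,e_d,t_1,\dots,t_d$.
- In the second group, every label is given to $n$ variables.

For a variable $a$ with label $u$, set
$$X_{ia}=\sqrt{1-\gamma}\,\langle u,g_i\rangle+\sqrt\gamma\,\xi_{ia},$$
where all $g_i\sim\mathcal N(0,I_d)$ and $\xi_{ia}\sim\mathcal N(0,1)$ are independent. For an unlabeled variable, set $X_{ia}=\xi_{ia}$. The resulting covariance $\Sigma_T$ belongs to $\mathcal C_\gamma$. Write $\mathrm E_T$ for expectation under this model.

Let $\tilde\Sigma_\circ$ be the active block of $\tilde\Sigma$. Let $B$ be the Frobenius projection of the active block of $A$ onto the PSD cone. The projection is nonexpansive and $\tilde\Sigma_\circ\succeq0$, so
$$\mathrm E_T\|B-\tilde\Sigma_\circ\|_{\rm F}\le2d\eta.\tag{12}$$

Put $Y_T=(-T\ \ I)^\top(-T\ \ I)$. We bound $\mathrm E\langle Y_T,B\rangle$ from both sides, where $\mathrm E$ also averages over $T$. This average involves only the first-group data, so the lines need not be chosen measurably in $T$.

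*Step 2: accuracy forces the linear relation.* Fix $T$. The matrix $\mathrm E_T\tilde\Sigma$ is PSD and within $\delta$ of $\Sigma_T$ in the max norm. Write it as the Gram matrix of vectors $v_a$.

Let $\bar v_u$ be the average of $v_a$ over the $n$ second-group variables with label $u$. Then
$$|\langle\bar v_u,\bar v_{u'}\rangle-(1-\gamma)\langle u,u'\rangle|\le\delta+\gamma/n.$$
Thus $u\mapsto\bar v_u/\sqrt{1-\gamma}$ defines an embedding with error $(\delta+\gamma/n)/(1-\gamma)$. Moreover, an active variable $a$ with label $u$ satisfies
$$\|v_a-\bar v_u\|^2\le\gamma+\gamma/n+4\delta\le2\gamma+4\delta.$$

Let $V_e$ and $V_t$ have as rows the vectors $v_a$ of the active variables labeled by the $e_j$ and the $t_j$, respectively. Proposition 1 and the triangle inequality give
$$\|V_t-TV_e\|_{\rm F}\le C\|T\|\ell\sqrt{d(\delta+\gamma/n)}+(1+\|T\|)\sqrt{d(2\gamma+4\delta)}.$$
The square of the left side is $\mathrm E_T\langle Y_T,\tilde\Sigma_\circ\rangle$. Also, $\|Y_T\|_{\rm F}=\|I+TT^\top\|_{\rm F}\le2\|T\|^2\sqrt d$. Using (12) and $\ell^2\le n$, we obtain
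$$\mathrm E_T\langle Y_T,B\rangle\le C\|T\|^2d\,(\gamma+\ell^2\delta+\sqrt n\,\eta).$$
Averaging over $T$ gives
$$\mathrm E\langle Y_T,B\rangle\le Cd\gamma.\tag{13}$$

*Step 3: the first group cannot supply the relation.* Let $I_j$ be the set of rows in which the active variable labeled $t_j$ is missing. Let $P_j$ be the orthogonal projection onto $\operatorname{span}\{g_i:i\notin I_j\}$.

Let $\mathcal F$ be generated by the $g_i$, the first-group noises and masks, the randomization of $A$, and the vectors $P_jt_j$. The first-group data are $\mathcal F$-measurable, and hence so is $B$.

Given $\mathcal F$, the vector $(I-P_j)t_j$ is uniform on a sphere in $\ker P_j$ with squared radius $1-\|P_jt_j\|^2$. Its conditional mean is zero. Its conditional covariance is at least $(1-\|P_jt_j\|^2)(I-P_j)/d$ in the PSD order.

Write $B$ as the Gram matrix of the rows $w_1,\dots,w_{2d}$ of $B^{1/2}$, and let $B_e$ be its leading $d\times d$ block. Then
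$$\langle Y_T,B\rangle=\sum_j\Big\|w_{d+j}-\sum_kT_{jk}w_k\Big\|^2.$$
Each conditional second moment is at least the corresponding conditional variance. Therefore
$$\mathrm E[\langle Y_T,B\rangle\mid\mathcal F]\ge\frac1d\sum_j(1-\|P_jt_j\|^2)\langle I-P_j,B_e\rangle.\tag{14}$$

Let $G\in\mathbb R^{n\times d}$ have rows $g_i$, and let $P$ project onto their span. Let $\mathcal E\in\mathcal F$ be the event on which the following three statements hold.

1. All singular values of $G$ lie in $[2\sqrt n,6\sqrt n]$.
2. Every row index $i$ belongs to at least $(1-\mu)d/2$ of the sets $I_j$.
3. $\|P_jt_j\|^2\le1/2$ for all $j$.

The singular values of $G$ lie within $\sqrt n+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$ [15, Corollary 5.35]. So the first statement fails with probability at most $2e^{-n/2}$. By Chernoff's bound, the second fails with probability at most $ne^{-(1-\mu)d/8}\le1/n$. For the third, $\|P_jt_j\|^2\le\|Pt_j\|^2$, and the latter has the ${\rm Beta}(n/2,15n/2)$ distribution. Chi-square tail bounds give a failure probability of at most $2de^{-cn}$. Hence $\Pr(\mathcal E)\ge3/4$ for large $n_0$.

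Work on $\mathcal E$. Let $h_1,\dots,h_n$ be the columns of $G^\top(GG^\top)^{-1}$. Then $\langle h_i,g_k\rangle=0$ for $i\ne k$, and
$$\frac P{36n}\preceq\sum_ih_ih_i^\top\preceq\frac P{4n}.$$
For $i\in I_j$, the vector $h_i$ lies in the range of the projection $P-P_j$. Hence $P-P_j\succeq4n\sum_{i\in I_j}h_ih_i^\top$. Summing over $j$ gives
$$\sum_j(I-P_j)\succeq d(I-P)+4n\cdot\frac{(1-\mu)d}2\cdot\frac P{36n}\succeq\frac{(1-\mu)d}{18}\,I.$$
Since $\langle Y_T,B\rangle\ge0$ always, (14) yields
$$\mathrm E\langle Y_T,B\rangle\ge\frac{1-\mu}{36}\,\mathrm E[\mathbf 1_{\mathcal E}\operatorname{tr}B_e].$$

By (12) and the definition of $\delta$,
$$\mathrm E|\operatorname{tr}B_e-d|\le d(\delta+2\sqrt d\,\eta)=d(\delta+8\sqrt n\,\eta)\le8\gamma d\le d/4.$$
So $\mathrm E[\mathbf 1_{\mathcal E}\operatorname{tr}B_e]\ge d/2$, and
$$\mathrm E\langle Y_T,B\rangle\ge(1-\mu)d/72.$$
Together with (13), this gives $1/72\le Cc_0$, which is false for small $c_0$.

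For an insulated estimator, take $A=\tilde\Sigma_{11}$, so that $\eta=0$. ∎

### A.5 Proof of Corollary 5

By Theorem 4, there are $\Sigma\in\mathcal C_\gamma$ and indices $j,k$ with
$$\mathrm E|\tilde\Sigma_{kj}-\Sigma_{kj}|\ge\frac{c_0(1-\mu)}{2\ell^2}.$$
Take $\beta=e_j$. We may assume that a minimizer exists almost surely. The optimality conditions give $\|\tilde\Sigma\hat\beta-\hat\rho\|_\infty\le\lambda$. Positive semidefiniteness and the bound on the diagonal give $\|\tilde\Sigma\|_{\max}\le2$. Coordinate $k$ of the identity
$$(\tilde\Sigma-\Sigma)\beta=\tilde\Sigma(\beta-\hat\beta)+(\tilde\Sigma\hat\beta-\hat\rho)+(\hat\rho-\Sigma\beta)$$
therefore shows that
$$|\tilde\Sigma_{kj}-\Sigma_{kj}|\le2\|\hat\beta-\beta\|_1+\lambda+|\hat\rho_k-\Sigma_{kj}|.$$
Finally, $\hat\rho_k$ has mean $\Sigma_{kj}$ and variance at most $\mathrm E[X_{1k}^2y_1^2]/(n\mu_k)\le4/(n\pi_{\min})$. Taking expectations proves the claim. ∎
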